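# SHARP CENSORING CONDITIONS FOR THE TRIGONOMETRIC SIEVE ESTIMATOR IN A SEMIMARTINGALE REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

> We determine how much independent right censoring the trigonometric sieve estimator of McKeague (1986) can tolerate. Let $G(t)$ be the probability that a subject is uncensored at time $t\in[0,1]$. Under moment and mixing conditions, and for covariates whose second moment matrix is uniformly positive definite and of bounded variation, the estimator is $L^2$ consistent for bounded regression functions, with any odd dimensions $d_n\to\infty$ such that $d_n=o(n)$, provided that $\int_0^1\log^2(1-t)\,G(t)^{-1}dt<\infty$. If the integral diverges, as it does for uniform censoring, then every nonrandom sequence of odd dimensions tending to infinity fails for some continuous hazard rate. The corresponding sharp conditions are found for regression functions in $L^q$, $2\le q<\infty$.

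*Key words and phrases.* Method of sieves, semimartingales, censoring, hazard rate, orthogonal polynomials on the unit circle, mean convergence.

## 1. Introduction

In the regression model of Aalen (1980), the state of the $i$th of $n$ subjects satisfies

$$X_i(t)=X_i(0)+\int_0^tY_i(s)'\alpha(s)\,ds+M_i(t),\qquad t\in[0,1].\tag{1.1}$$

Here $Y_i$ is a vector of $p$ covariate processes, $M_i$ is a martingale and $\alpha$ is an unknown function with values in $\mathbb R^p$. McKeague (1986) proved that least squares over the first $d_n=o(n)$ terms of any orthonormal basis is $L^2$ consistent for $\alpha$. His Section 3.4 considers censoring at an independent time $\tau$. With $G(t)=P(\tau\ge t)$, he notes that $G$ must be positive on $[0,1)$ and that $G(1)>0$ suffices. Many ordinary censoring laws, including the uniform law, lie between these two conditions.

We close this gap for the trigonometric basis. If $\alpha$ ranges over $L^2$, the condition $G(1)>0$ cannot be dropped for even one censoring law. If $\alpha$ is continuous, as in McKeague's diffusion and point process examples, the exact condition is

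$$\int_0^1\frac{\log^2(1-t)}{G(t)}\,dt<\infty.\tag{1.2}$$

Necessity holds already for one covariate and independent subjects. Sufficiency holds for any $p$, for $\varphi$-mixing subjects and for the whole range $d_n=o(n)$, if the second moments of the covariates have bounded variation in time. No regularity of $G$ is required. Condition (1.2) is strictly stronger than integrability of $1/G$, the type of condition familiar from the product-limit estimator (Gill, 1983).

Later work on least squares estimation of intensities, such as Reynaud-Bouret (2006) and Brunel and Comte (2021), bounds the risk in norms weighted by the at-risk process or its mean. Such bounds do not control the $L^2[0,1]$ error when $G(1)=0$. It is known that least squares projection can diverge in an ill-posed problem when the subspaces are chosen unfavorably (Seidman, 1980). In our case the subspaces are the classical ones and $G$ is given.

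The problem leads to the unweighted mean convergence of expansions in polynomials orthogonal with respect to a weight. On an interval, Badkov (1974) treated weights with power singularities, and Máté, Nevai and Totik (1986) gave general necessary conditions. On the circle, Alexis, Aptekarev and Denisov (2022) treated Muckenhoupt $A_2$ weights. When $G(1)=0$ our weight is never an $A_2$ weight on the circle, because it tends to zero on only one side of the point $1\equiv0$. The main new tool is a local bound for the orthonormal polynomials of such weights (Lemma 4.5).

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Estimation of $\alpha$ under censoring

Each subject has its own filtration $(\mathscr F_{it})$ satisfying the usual conditions. With respect to it, $Y_i$ is predictable, $M_i$ is a square integrable martingale and $\tau_i\ge0$ is a stopping time. Put $G(t)=P(\tau_1\ge t)$. We assume throughout that $G(t)>0$ for $t<1$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|_q$ for the norm of $L^q[0,1]$. Integrals without limits are over $[0,1]$.

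For odd $d=2m+1$, let $\mathscr T_d$ be the space of $\mathbb R^p$-valued trigonometric polynomials of period 1 and degree at most $m$. Define

$$\bar Y_i(t)=Y_i(t)1_{\{t\le\tau_i\}},\qquad W_n=\frac1n\sum_{i=1}^n\bar Y_i\bar Y_i',\qquad L_n(f)=\frac1n\sum_{i=1}^n\int f'\bar Y_i\,dX_i.$$

Given nonrandom odd integers $d_n=2m_n+1$, the estimator $\hat\alpha^{(n)}$ is the element of $\mathscr T_{d_n}$ which satisfies

$$\int f'W_n\hat\alpha^{(n)}\,dt=L_n(f),\qquad f\in\mathscr T_{d_n}.\tag{2.1}$$

It is set to zero if this system is singular. Apart from that convention, it is McKeague's estimator for the trigonometric basis.

The conditions on the censoring are indexed by $q\in[2,\infty]$:

$$\begin{aligned}
&(G_2)&&G(1)>0;\\
&(G_q)&&\int G(t)^{-q/(q-2)}\,dt<\infty,\qquad 2<q<\infty;\\
&(G_\infty)&&\int\log^2(1-t)\,G(t)^{-1}\,dt<\infty.
\end{aligned}$$

Each implies that $1/G$ is integrable. Assumptions (B1)–(B5) are listed after the theorems.

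**THEOREM 2.1.** *Let $2\le q\le\infty$ and $\alpha\in L^q$. Suppose that* (B1)–(B5) *and $(G_q)$ hold. If $d_n\to\infty$ and $d_n=o(n)$, then $\|\hat\alpha^{(n)}-\alpha\|_2\to_p0$. Moreover,*

$$\|\hat\alpha^{(n)}-\alpha\|_2=O_p\Big(\inf_{f\in\mathscr T_{d_n}}\|\alpha-f\|_q+(d_n/n)^{1/2}\Big).\tag{2.2}$$

The converse concerns two models with $p=1$, iid subjects, and censoring independent of the uncensored process.

- In the *Wiener model*, $Y_i=1$ and $M_i$ is a standard Wiener process.
- In the *survival model*, $X_i(t)=1_{\{T_i\le t\}}$ and $Y_i(t)=1_{\{T_i\ge t\}}$, where the lifetime $T_i$ has a continuous hazard rate $\alpha$ on $[0,1]$.

Both models satisfy (B1)–(B5). A set is called residual if it contains a countable intersection of dense open sets. In the spaces below such a set is dense, by Baire's theorem.

**THEOREM 2.2.** *Let $2\le q\le\infty$, suppose that $(G_q)$ fails, and let $d_n\to\infty$ at any rate. Then the set of $\alpha$ for which*

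$$\|\hat\alpha^{(n)}-\alpha\|_2\to_p\infty\quad\text{along a subsequence}$$

*is residual*

(a) *in $L^q$, for the Wiener model with $q<\infty$;*

(b) *in $C[0,1]$, for the Wiener model with $q=\infty$;*

(c) *in the set of strictly positive functions in $C[0,1]$, for the survival model with $q=\infty$.*

**ASSUMPTIONS.**

(B1) The sequence $(Y_i,M_i,\tau_i)$, $i\ge1$, is strictly stationary, and the $\sigma$-fields $\mathscr F_{i1}$, $i\ge1$, are $\varphi$-mixing with $\sum_k\varphi^{1/2}(k)<\infty$.

(B2) $\tau_1$ is independent of $(Y_1,\langle M_1\rangle)$.

(B3) $\sup_tE|Y_1(t)|^4<\infty$, and $t\mapsto E\int_0^t|Y_1|^2\,d\langle M_1\rangle$ is Lipschitz.

(B4) The smallest eigenvalue of $\Sigma(t)=EY_1(t)Y_1(t)'$ is bounded away from zero on $[0,1]$.

(B5) $\Sigma$ has bounded variation on $[0,1]$.

**REMARKS.**

(i) Assumptions (B1) and (B3) correspond to McKeague's stationarity, mixing and moment conditions. His (A3) and (A4) imply (B4), by diagonal dominance. Assumption (B5) is additional, and is not used when $q=2$.

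(ii) The function $\alpha$ in Theorem 2.2 may depend on $(d_n)$. Since countable intersections of residual sets are residual, a single $\alpha$ defeats any countable family of sequences. We make no claim about dimensions chosen from the data.

(iii) Suppose that $(G_\infty)$ holds and that the periodic extension of $\alpha$ is Hölder of order $s$. By Jackson's theorem, (2.2) then gives the usual rate $n^{-s/(2s+1)}$ on the whole interval when $d_n\asymp n^{1/(2s+1)}$.

(iv) Theorem 2.2 reflects a defect of the estimator, since $\alpha$ remains identifiable. In both models, least squares over step functions on a fixed partition converges to weighted cell averages of $\alpha$. For continuous $\alpha$ these tend uniformly to $\alpha$ as the mesh tends to zero.

## 3. Examples

### 3.1. Diffusion processes

Consider iid copies of the solution of $dX_t=\alpha(t)X_t\,dt+dB_t$, where $B$ is a Wiener process, $\alpha$ is continuous and $0<EX_0^4<\infty$. The function $\Sigma(t)=EX_t^2$ is positive and solves $d\Sigma/dt=2\alpha\Sigma+1$, and the fourth moments of $X_t$ are bounded. Theorem 2.1 therefore applies under any independent censoring which satisfies (1.2).

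### 3.2. Point processes

Consider iid lifetimes with hazard rate $Z'\alpha(t)$. Here $\alpha$ is continuous and nonnegative, and $Z$ is a bounded nonnegative covariate vector with $EZZ'$ nonsingular. Then $Y(t)=Z1_{\{T\ge t\}}$, and

$$\Sigma(t)=E\Big[ZZ'\exp\Big(-\int_0^tZ'\alpha(s)\,ds\Big)\Big]$$

is Lipschitz and uniformly positive definite. Again Theorem 2.1 applies under independent censoring which satisfies (1.2).

### 3.3. Staggered entry

Suppose that a subject enters a study at a random time $U\in[0,1]$ and that the study closes at time 1. Then $G(t)=P(U\le1-t)$, so $G(1)>0$ only if $U$ has an atom at zero.

If $G(t)\asymp(1-t)^a$ with $a>0$, then $(G_q)$ holds exactly when $a<1-2/q$. Uniform entry has $a=1$ and violates every $(G_q)$.

If $G(t)\asymp(1-t)|\log(1-t)|^b$ near 1, then $(G_\infty)$ holds exactly when $b>3$, although $1/G$ is integrable as soon as $b>1$.

## 4. Proofs

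We identify $[0,1)$ with the unit circle through $z=z(t)=e^{2\pi it}$. The orthogonal projection of $L^2$ onto the Hardy space $H^2$ is denoted by $\Pi_+$. The letters $c$ and $C$ denote positive constants which do not depend on sample sizes or degrees.

Put $W=EW_n=G\Sigma$, so that $cGI\le W\le CGI$. Let $Q_d$ be the orthogonal projection onto $\mathscr T_d$ for the inner product $\int g^*Wf\,dt$. The theorems follow from two deterministic results.

**LEMMA 4.1.** *Under* (B4), (B5) *and $(G_q)$, we have $\|Q_df-f\|_2\to0$ for every $f\in L^q$.*

**LEMMA 4.2.** *Let $w$ be a scalar function with $cG\le w\le CG$, and let $q'$ be the exponent conjugate to $q$. If there is a constant $R$ such that*

$$\|w\psi\|_{q'}\le R\,\|\Pi_+(w\psi)\|_2\tag{4.1}$$

*for every polynomial $\psi$ in $z$, then $(G_q)$ holds.*

**PROOF OF THEOREM 2.1.** Write $d=d_n$. Let $\Pi$ be the Fourier projection onto $\mathscr T_d$, and define the positive definite operator $S$ on $\mathscr T_d$ by $Sf=\Pi(Wf)$. Then $Q_df=S^{-1}\Pi(Wf)$. Define $\xi\in\mathscr T_d$ and an operator $\Delta$ on $L^2$ by

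$$\langle\xi,f\rangle=\frac1n\sum_{i=1}^n\int f'\bar Y_i\,dM_i\quad(f\in\mathscr T_d),\qquad \Delta f=S^{-1}\Pi\big((W_n-W)f\big).$$

Square integrable variables belonging to subjects $i\ne j$ have correlation at most $2\varphi^{1/2}(|i-j|)$ in absolute value (Ibragimov and Linnik, 1971, Section 17.2). Hence (B1)–(B3) give

$$E|W_n(t)-W(t)|^2\le\frac CnG(t),\qquad E\langle\xi,f\rangle^2\le\frac Cn\int|f|^2G.$$

Let $(e_r)$ be the trigonometric orthonormal basis of $\mathscr T_d$, so that $\sum_r|e_r(t)|^2=pd$. The squared Hilbert–Schmidt norm of $\Delta$ is $\sum_r\|(W_n-W)S^{-1}e_r\|_2^2$. It follows that

$$E\|\Delta\|^2+E\|S^{-1}\xi\|_2^2\le\frac Cn\sum_r\int|S^{-1}e_r|^2G\le\frac Cn\sum_r\langle S^{-1}e_r,e_r\rangle\le\frac{Cd}n\int\frac1G.\tag{4.2}$$

The last step uses

$$\langle S^{-1}e_r,e_r\rangle=\sup_{f\in\mathscr T_d}\Big(2\langle e_r,f\rangle-\int f'Wf\Big)\le C\int\frac{|e_r|^2}G.$$

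Thus $\|\Delta\|\le1/2$ with probability tending to one. On this event the operator $S(I+\Delta)$ of the system (2.1) is invertible on $\mathscr T_d$, and

$$\hat\alpha^{(n)}-Q_d\alpha=S^{-1}\xi-\Delta(\hat\alpha^{(n)}-\alpha).$$

Consequently $\|\hat\alpha^{(n)}-\alpha\|_2\le2\|Q_d\alpha-\alpha\|_2+2\|S^{-1}\xi\|_2$. Consistency follows from (4.2) and Lemma 4.1.

By the same lemma and the Banach–Steinhaus theorem, the $Q_d$ are uniformly bounded from $L^q$ to $L^2$. Since $Q_d$ fixes $\mathscr T_d$, this gives (2.2). $\square$

**PROOF OF THEOREM 2.2.** Write $w_\alpha=EW_n$. This is $G$ in the Wiener model and $G(t)\exp(-\int_0^t\alpha)$ in the survival model. In both models (2.1) holds almost surely, because the system is singular only when all $\tau_i=0$, and then both sides vanish.

Call a polynomial $\psi$ in $z$ *admissible for $n$* if its degree is at most $2m_n$ and $\|\psi\|_\infty\le n^{1/4}$. By linearity we may take $f=z^{m_n}\bar\psi$ in (2.1). Since $z^{m_n}\hat\alpha^{(n)}\in H^2$, we obtain

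$$|L_n(z^{m_n}\bar\psi)|\le\|\hat\alpha^{(n)}\|_2\,\|\Pi_+(W_n\psi)\|_2.$$

The variable $L_n(z^{m_n}\bar\psi)$ has mean $\int\alpha z^{m_n}\bar\psi w_\alpha$ and variance at most $C_\alpha n^{-1/2}$. Also $E\|(W_n-w_\alpha)\psi\|_2^2\le n^{-1/2}$. By Chebyshev's inequality, with probability at least $1-C_\alpha n^{-1/2}$,

$$\|\hat\alpha^{(n)}\|_2\ge\Psi_n(\alpha,\psi):=\frac{\big|\int\alpha z^{m_n}\bar\psi w_\alpha\big|-1}{\|\Pi_+(w_\alpha\psi)\|_2+1}.\tag{4.3}$$

Let $O_k$ be the set of $\alpha$ such that $\Psi_n(\alpha,\psi)>k$ for some $n\ge k$ and some $\psi$ admissible for $n$. It is open in the relevant parameter space. By (4.3), every $\alpha\in\bigcap_kO_k$ has the required property. It remains to show that $O_k$ is dense.

Fix $\alpha$ and $\varepsilon>0$, with $2\varepsilon<\min\alpha$ in case (c). By Lemma 4.2 and duality, there are a polynomial $\psi$ and a continuous complex function $f$ with $\|f\|_q\le\varepsilon$ such that

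$$\Big|\int f\bar\psi w_\alpha\Big|-k\|\Pi_+(w_\alpha\psi)\|_2>0.$$

Multiply $\psi$ by a constant so that the left side exceeds $k+1$. This fixed $\psi$ is admissible for all large $n$.

The functions $\alpha_n=\alpha+2\operatorname{Re}(z^{-m_n}f)$ lie in the parameter space, within $2\varepsilon$ of $\alpha$. By the Riemann–Lebesgue lemma and equicontinuity, $\int_0^t(\alpha_n-\alpha)\to0$ uniformly in $t$. Hence $w_{\alpha_n}\to w_\alpha$ uniformly. A second use of the Riemann–Lebesgue lemma gives

$$\int\alpha_nz^{m_n}\bar\psi w_{\alpha_n}\to\int f\bar\psi w_\alpha.$$

Thus $\lim_n\Psi_n(\alpha_n,\psi)>k$, and $\alpha_n\in O_k$ for large $n$. $\square$

The proof of Lemma 4.1 uses matrix orthogonal polynomials. In Lemmas 4.3–4.5 we assume (B4), (B5) and $\int1/G<\infty$, and $d\ge2$ is any integer.

Let $\mathscr P_d$ be the space of $\mathbb C^p$-valued polynomials in $z$ of degree less than $d$, with inner product $\int g^*Wf$. Let $u_k$ and $v_k$ be $p\times p$ matrix polynomials whose columns are orthonormal bases of $\mathscr P_{k+1}\ominus\mathscr P_k$ and $\mathscr P_{k+1}\ominus z\mathscr P_k$, respectively. The reproducing kernel of $\mathscr P_d$ is $K_d(t,s)=\sum_{k<d}u_k(t)u_k(s)^*$. Computing $K_{d+1}$ from each of the two decompositions of $\mathscr P_{d+1}$ gives the Christoffel–Darboux formula

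$$\big(1-z(t)\overline{z(s)}\big)K_d(t,s)=v_d(t)v_d(s)^*-u_d(t)u_d(s)^*.\tag{4.4}$$

In particular, $u_ku_k^*=v_kv_k^*$ on the circle for every $k$. We also use the Bernstein–Szegő identity (Damanik, Pushnitski and Simon, 2008, Sections 3.5 and 3.6): $u_d$ is invertible on the circle, and

$$\int|u_d^{-1}f|^2=\int f^*Wf,\qquad f\in\mathscr P_{d+1}.\tag{4.5}$$

**LEMMA 4.3.** *For all $t\in[0,1)$, we have $G(t)\sum_{k<d}|u_k(t)|^2\le Cd\log d$.*

**PROOF.** The sum is the trace of $K_d(t,t)$, whose $j$th diagonal entry is the maximum of $|f_j(t)|^2$ over the unit ball of $\mathscr P_d$. So it suffices to show that

$$G(t)|f(t)|^2\le Cd\log d\int|f|^2G\tag{4.6}$$

for scalar polynomials $f$ of degree less than $d$.

Let $e=(1,z,\dots,z^{d-1})'$ and $\Gamma_s=d^{-1}I+\int_0^see^*$ for $0\le s\le1/4$. Then

$$\kappa_s(t):=e(t)^*\Gamma_s^{-1}e(t)=\max_f\frac{|f(t)|^2}{d^{-1}\|f\|_2^2+\int_0^s|f|^2}.$$

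The reflection $t\mapsto s-t$ preserves the family of functions $|f|^2$. Therefore

$$\frac d{ds}\log\det\Gamma_s=\kappa_s(s)=\kappa_s(0)\ge\kappa_{1/4}(0).$$

Since $\Gamma_{1/4}\le(d+1)\Gamma_0$, integration gives $\kappa_{1/4}(0)\le4d\log(d+1)$. By rotation and reflection, whenever $t$ is an endpoint of an arc $J$ of length $1/4$,

$$|f(t)|^2\le4d\log(d+1)\Big(d^{-1}\|f\|_2^2+\int_J|f|^2\Big).$$

Take $J=[t-1/4,t]$ if $t\ge1/4$, and $J=[t,t+1/4]$ otherwise. In both cases $G\ge G(1/2)G(t)$ on $J$, which handles the second term.

For the first term, use $\|f\|_\infty^2\le d\|f\|_2^2$ and $x/G(1-x)\le\int1/G$ to get

$$\|f\|_2^2\le2\int_0^{1-1/(2d)}|f|^2\le Cd\int|f|^2G.$$

This proves (4.6). $\square$

Let $dW$ be the distributional derivative of $W$ on the circle. It is a finite matrix measure, and includes the jump at $1\equiv0$. Define

$$V_k=\int|u_k|^2\,|dW|,\qquad\theta_k=\frac1p\int\operatorname{tr}(u_k^*Wu_k)^{1/2}\,dt.$$

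The next proof combines a differential system for orthogonal polynomials, of the kind studied by Ismail and Witte (2001), with the representation of $u_k^*Wu_k$ by contractive analytic functions found in the scalar case by Khrushchev (2001). We derive the forms that we need.

**LEMMA 4.4.** *For $k\ge1$, we have $1-\theta_k\le CV_k/k$.*

**PROOF.** Write $u=u_k$, $v=v_k$, $\tilde u=z^ku^*$ and $\tilde v=z^kv^*$. All four have Fourier spectrum in $[0,k]$. By orthogonality,

$$Wu=a+a_-,\qquad\tilde vW=\tilde a+\tilde a_-,\qquad Wv=b+b_-,\qquad\tilde uW=\tilde b+\tilde b_-,$$

where the terms are $L^2$ functions with the following spectra:

$$a,\tilde a:\ [k,\infty);\qquad a_-,\tilde a_-:\ (-\infty,-1];\qquad b,\tilde b:\ [k+1,\infty);\qquad b_-,\tilde b_-:\ (-\infty,0].$$

Introduce the block matrices

$$U=(u,\ v),\qquad A=(a,\ b),\qquad\tilde U=\begin{pmatrix}\tilde u\\-\tilde v\end{pmatrix},\qquad\tilde A=\begin{pmatrix}\tilde b\\-\tilde a\end{pmatrix},$$

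and put $A_-=WU-A$ and $\tilde A_-=\tilde UW-\tilde A$. Distributions with nonnegative spectrum are identified with analytic functions in the unit disc.

*A differential system.* We have $\tilde UA-\tilde AU=\tilde A_-U-\tilde UA_-$. The left side has spectrum in $[k,\infty)$ and the right side in $(-\infty,k]$, so only the $k$th coefficient can be nonzero. The upper right block of this coefficient vanishes by inspection of the left side, and the lower left block by inspection of the right side. The diagonal blocks are $\int u^*Wu=I$ and $\int v^*Wv=I$. Thus

$$\tilde UA-\tilde AU=z^kI_{2p}.\tag{4.7}$$

So for $0<|z|<1$ the square matrix $\binom UA$ has inverse $z^{-k}(-\tilde A,\ \tilde U)$.

Let $\partial=(2\pi i)^{-1}d/dt$, which acts as $z\,d/dz$ on analytic functions. The product rule gives

$$\tilde U(\partial W)U=(\tilde U\partial A-\tilde A\partial U)+(\tilde U\partial A_--\tilde A_-\partial U).$$

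The first bracket has spectrum in $[k,\infty)$, and its upper right block has spectrum in $[k+1,\infty)$. The second bracket has spectrum in $(-\infty,k]$. Its $k$th coefficient has zero lower blocks, and upper left block equal to $-k$ times the $k$th coefficient of $\tilde b_-u$, that is, $-kI$. Hence

$$z^{-k}(\tilde U\partial A-\tilde A\partial U)=\begin{pmatrix}kI+\Lambda_{11}&\Lambda_{12}\\\Lambda_{21}&\Lambda_{22}\end{pmatrix}.$$

Here $\Lambda=(\Lambda_{jl})$ is the Cauchy integral $\sum_{j\ge0}\hat\sigma(j)z^j$ of the measure $\sigma=z^{-k}\tilde U(\partial W)U$, with the constant term deleted from the upper right block. By (4.7),

$$\partial a=a(kI+\Lambda_{11})+b\Lambda_{21},\qquad\partial b=a\Lambda_{12}+b\Lambda_{22}.\tag{4.8}$$

Since $|u|=|v|$ on the circle, $\sigma$ has total variation $\|\sigma\|\le CV_k$. By the classical weak type inequality, the radial maximal function of the Cauchy integral of $\sigma$ exceeds $s$ on a set of measure at most $C\|\sigma\|/s$ (Garnett, 1981, Chapters I and III). Therefore

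$$\operatorname{Leb}\Big\{t:\sup_{0\le r<1}|\Lambda(rz(t))|>s\Big\}\le CV_k/s,\qquad s>0.\tag{4.9}$$

*Two contractions.* Let $F=z^{-k}\tilde ua=\Pi_+(u^*Wu)$. Then $F(0)=I$, and on the circle

$$u^*Wu=F+F^*-I.\tag{4.10}$$

Taking Poisson integrals gives $F+F^*\ge I$ in the disc, so $F^{-1}$ exists and has operator norm at most 2. Define

$$g=I-F^{-1},\qquad f=F^{-1}z^{-k}\tilde ub.$$

Both belong to $H^2$, with $g(0)=0$, and $f=a^{-1}b$ for $z\ne0$.

By (4.7), $g=z^{-k}F^{-1}\tilde bu$ and $f=z^{-k}F^{-1}\tilde bv$. So $ff^*=gg^*$ on the circle. The right side of (4.10) equals $F(I-gg^*)F^*$, whence $gg^*\le I$ there. Thus $f$ is a contraction on the circle, and hence also in the disc.

*The estimate.* From (4.8),

$$\partial f+kf=\Lambda_{12}-\Lambda_{11}f+f\Lambda_{22}-f\Lambda_{21}f.$$

The right side has norm at most $C|\Lambda|$. Also $\frac d{dr}\{r^kf(rz)\}=r^{k-1}(\partial f+kf)(rz)$. Integration over $0<r<1$ gives $|f(z)|\le Ck^{-1}\sup_r|\Lambda(rz)|$ almost everywhere on the circle. Since $|f|\le\sqrt p$, (4.9) yields

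$$\int|g|^2=\int|f|^2\le\int_0^{\sqrt p}2s\,\frac{CV_k}{ks}\,ds\le\frac{CV_k}k.\tag{4.11}$$

Finally, we claim that on the circle

$$\operatorname{tr}(u^*Wu)^{1/2}\ge p+\operatorname{Re}\operatorname{tr}g-C|g|^2.$$

Where $|g|\le1/2$, (4.10) gives $u^*Wu=I+g+g^*+O(|g|^2)$, and we apply the inequality $\sqrt x\ge1+\frac12(x-1)-\frac12(x-1)^2$ to the eigenvalues. Where $|g|>1/2$, the right side of the claim is negative if $C$ is large. Now integrate, using $\int g=g(0)=0$ and (4.11). $\square$

Lemma 4.3 controls $V_k$ only on average over $k$. To pass to every degree we combine (4.5) with Hölder's inequality, a device from the proof of Rakhmanov's theorem by Máté, Nevai and Totik (1985).

**LEMMA 4.5.** *For every measurable $J\subset[0,1]$,*

$$\int_J|u_d|^2G\le C\Big(\operatorname{Leb}(J)+\frac{\log d}d\Big).$$

**PROOF.** The columns of $\partial u_k-ku_k$ lie in $\mathscr P_k$, so $\int u_k^*W\partial u_k=kI$. Integration by parts on the circle gives

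$$\int u_k^*(\partial W)u_k=\int(\partial u_k)^*Wu_k-\int u_k^*W\partial u_k=0.\tag{4.12}$$

Let $\nu$ be the positive measure $-dG$ on $(0,1)$. As $G$ is left-continuous,

$$dW=-\Sigma(t+)\,\nu(dt)+\rho(dt),$$

where $\rho$ consists of $G\,d\Sigma$ on $(0,1)$ and an atom at 0. Since $G(0)=1$, we have $|\rho|\le G\mu$ for a finite measure $\mu$ on $[0,1)$.

Taking the trace in (4.12) and using (B4), we find that $\int|u_k|^2d\nu\le C\int|u_k|^2G\,d\mu$. Hence $V_k\le C\int|u_k|^2G\,d\mu$, and Lemma 4.3 gives $\sum_{k<d}V_k\le Cd\log d$. So some $k$ with $d/2\le k<d$ has $V_k\le C\log d$. For this $k$, Lemma 4.4 shows that

$$1-\theta_k\le Cd^{-1}\log d.\tag{4.13}$$

For a matrix function $Z$ with decreasingly ordered singular values $s_j(Z)$, write $[Z]_r=(p^{-1}\int\sum_js_j(Z)^r)^{1/r}$. Put $Z_l=W^{1/2}u_l$. Then $[Z_l]_1=\theta_l$ and $[Z_l]_2=1$, while $[u_d^{-1}u_k]_2=1$ by (4.5).

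Horn's inequality states that $\sum_js_j(ZZ_0)^r\le\sum_js_j(Z)^rs_j(Z_0)^r$ for any square matrices $Z,Z_0$ and $r>0$ (Horn and Johnson, 1991, Section 3.3). Apply it to $Z_k=Z_d\,u_d^{-1}u_k$. Two uses of Hölder's inequality then give

$$\theta_k^2\le[Z_k]_{2/3}[Z_k]_2\le[Z_d]_1[u_d^{-1}u_k]_2=\theta_d.$$

Together with (4.13), this yields

$$\int\sum_j\big(s_j(Z_d)-1\big)^2=2p(1-\theta_d)\le4p(1-\theta_k)\le Cd^{-1}\log d.$$

The lemma follows because $cG|u_d|^2\le|Z_d|^2\le2p+2\sum_j(s_j(Z_d)-1)^2$. $\square$

Lemma 4.5 is effective on arcs of length at least of order $d^{-1}\log d$. The following elementary inequality handles the remaining arc next to the endpoint.

**LEMMA 4.6.** *Let $f\in\mathscr T_d$, let $N\ge1$ be an integer, and suppose that $h=N/(120d)\le1/2$. Then*

$$\|f\|_{L^2[1-h,1]}\le7^N\|f\|_{L^2[0,h]}+N^{1/2}2^{-N}\|f\|_2.$$

**PROOF.** We have $\|f^{(N)}\|_\infty\le(\pi d)^Nd^{1/2}\|f\|_2$. Let $g$ be the Taylor polynomial of $f$ at $t=0$ of degree $N-1$. Since $N!\ge(N/e)^N$ and $e\pi/120<1/14$, the $L^2$ norm of $f-g$ on each of $[-h,0]$ and $[0,h]$ is at most $N^{1/2}14^{-N}\|f\|_2$.

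The $j$th Legendre polynomial is bounded by $6^j$ on $[-3,-1]$. Expanding $g$ in Legendre polynomials on $[0,h]$, and using $\sum_{j<N}(2j+1)=N^2$, we get

$$\|g\|_{L^2[-h,0]}\le N6^{N-1}\|g\|_{L^2[0,h]}.$$

The result follows from the triangle inequality, the periodicity of $f$ and the bound $N6^{N-1}+1\le7^N$. $\square$

**PROOF OF LEMMA 4.1.** Trigonometric polynomials are dense in $L^2$, so $\int|Q_df-f|^2G\to0$. This settles the case $q=2$. It also shows that $Q_df\to f$ in $L^2[0,1-\delta]$ for every $\delta>0$. For $q>2$ it therefore suffices to prove

$$\lim_{\delta\downarrow0}\ \limsup_{d\to\infty}\int_{1-\delta}^1|Q_df|^2=0.\tag{4.14}$$

Constants may now depend on $f$ and $q$.

For $x>0$ put

$$J_x=\{t\in[0,1]:\min(t,1-t)\le x\},\qquad\omega(x)=x^{-1/2}\|f\|_{L^2(J_x)},\qquad\Phi(x)=\sum_{j\ge1}\omega(2^jx).$$

The function $x^{1/2}\Phi(x)$ is nondecreasing, and $\Phi(2x)\le\Phi(x)$. Hence

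$$\Phi^2(2x)\le2\Phi^2(y),\qquad x/2\le y\le x.\tag{4.15}$$

If $q=\infty$, then $\omega(x)\le C\min(1,x^{-1/2})$, so $\Phi(x)\le C\log(e/x)$ on $(0,1]$. If $2<q<\infty$, Hölder's inequality gives $\Phi(x)\le Cx^{-1/q}$. In this case Hardy's inequality in $L^{q/2}$ also shows that $\omega$, and therefore $\Phi$, belongs to $L^q(0,\infty)$. In either case, using $(G_q)$, there is a $\gamma>0$ such that

$$\int_0^1\frac{\Phi^2(x)}{G(1-x)}\,dx<\infty,\qquad x^{1/2}\Phi(x)\le Cx^\gamma\quad(0<x\le1).\tag{4.16}$$

Set $N=\lceil\frac13\gamma\log d\rceil$ and $h=N/(120d)$. We claim that

$$\int_{J_x}|Q_df|^2G\le Cx\Phi^2(x),\qquad x\ge h.\tag{4.17}$$

Let $f_0$ be the restriction of $f$ to $J_{2x}$, and for $j\ge1$ let $f_j$ be its restriction to $J_{2^{j+1}x}\setminus J_{2^jx}$. Since $Q_d$ is an orthogonal projection for the weight $W$,

$$\int|Q_df_0|^2G\le Cx\,\omega^2(2x).$$

The complexification of $\mathscr T_d$ is $z^{-m}\mathscr P_d$, so

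$$Q_df_j(t)=\int z(t)^{-m}K_d(t,s)z(s)^mW(s)f_j(s)\,ds.$$

For $j\ge1$, the circular distance from $J_x$ to the support of $f_j$ is at least $2^{j-1}x$. Also, Lemma 4.5 gives $\int_{J_y}|u_d|^2G\le Cy$ for all $y\ge h$. By (4.4) and the Cauchy–Schwarz inequality, for $t\in J_x$,

$$|Q_df_j(t)|\le\frac{C|u_d(t)|}{2^jx}\int_{J_{2^{j+1}x}}|u_d|\,|f|\,G\le C|u_d(t)|\,\omega(2^{j+1}x).$$

Sum over $j$ and use $\int_{J_x}|u_d|^2G\le Cx$ once more. This proves (4.17).

For $h\le x\le1/4$, the monotonicity of $G$ together with (4.15) and (4.17) gives

$$\int_{1-2x}^{1-x}|Q_df|^2\le\frac{Cx\Phi^2(2x)}{G(1-x)}\le C\int_{x/2}^x\frac{\Phi^2(y)}{G(1-y)}\,dy.$$

Let $h<\delta\le1/4$. Summing over the values $x=2^jh<\delta$, we obtain

$$\int_{1-\delta}^{1-h}|Q_df|^2\le C\int_0^\delta\frac{\Phi^2(y)}{G(1-y)}\,dy.\tag{4.18}$$

In particular $\|Q_df\|_{L^2[0,1-h]}$ is bounded in $d$.

Since $G$ is bounded below on $[0,1/2]$, (4.16) and (4.17) give $\|Q_df\|_{L^2[0,h]}\le Ch^\gamma$. Moreover $7^Nh^\gamma\to0$, because $\log7<3$. Lemma 4.6 now shows that

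$$\|Q_df\|_{L^2[1-h,1]}\le o(1)+o(1)\|Q_df\|_2.$$

Hence $\|Q_df\|_2$ is bounded, and the left side tends to zero. Combined with (4.16) and (4.18), this proves (4.14). $\square$

The last proof uses the outer factorization of prediction theory, as in Helson and Szegő (1960).

**PROOF OF LEMMA 4.2.** Let $f$ be a bounded complex function. By (4.1), the map $\Pi_+(w\psi)\mapsto\int w\psi\bar f$ is a well-defined linear functional on a subspace of $H^2$, with norm at most $R\|f\|_q$. Hence there is $\eta\in H^2$ with $\|\eta\|_2\le R\|f\|_q$ such that $\int w\psi\,\overline{(f-\eta)}=0$ for every polynomial $\psi$. Equivalently,

$$w\,\overline{(f-\eta)}\in zH^2.\tag{4.19}$$

For $f=\bar z$ the function in (4.19) is not identically zero, so the logarithm of its modulus is integrable. It follows that $\log w$ is integrable. Let $D$ be the bounded outer function with $|D|^2=w$.

For general $f$, divide (4.19) by $D$. The quotient $\overline{D(f-\eta)}$ belongs to the Smirnov class, vanishes at zero and is square integrable on the circle. It therefore lies in $zH^2$. Since $D\eta\in H^2$, we conclude that $D\eta=\Pi_+(Df)$.

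Now let $g\ge0$ be bounded and supported on $[0,1/8]$, where $w$ is bounded below. Taking $f=g/D$ gives

$$\int\frac{|\Pi_+g|^2}G\le C\|g\|_q^2,$$

with $C$ independent of $g$. The imaginary part of $\Pi_+g$ is half the conjugate function of $g$. So, for almost all $x\in(0,1/8)$,

$$|\Pi_+g(1-x)|\ge\frac12\int_0^{1/8}g(y)\cot\pi(x+y)\,dy\ge\frac18\int_0^{1/8}\frac{g(y)}{x+y}\,dy.$$

Consequently

$$\int_0^{1/8}\Big(\int_0^{1/8}\frac{g(y)}{x+y}\,dy\Big)^2\frac{dx}{G(1-x)}\le C\|g\|_q^2.\tag{4.20}$$

If $q=\infty$, take $g=1_{[0,1/8]}$. The inner integral is at least $\log(1/(8x))$, and $(G_\infty)$ follows.

If $q<\infty$, take $g$ nonincreasing. The inner integral is then at least $g(x)/2$, so that

$$\int_0^{1/8}\frac{g^2(x)}{G(1-x)}\,dx\le C\|g\|_q^2.$$

For $q=2$, the choice $g=1_{[0,\delta]}$ gives $G(1-\delta)\ge1/C$ for all small $\delta$. Left-continuity then yields $(G_2)$.

For $2<q<\infty$, choose $g(x)=\min\{K,1/G(1-x)\}^{1/(q-2)}$ on $(0,1/8]$. The left side is at least $\|g\|_q^q$, so $\|g\|_q^{q-2}\le C$. Letting $K\to\infty$ gives $(G_q)$. $\square$
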